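# How to Bound the Guessing Error of AdaBoost.M1W by Following the Weight of Only One Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eibl and Pfeiffer proved that the guessing error of AdaBoost.M1W lies below an explicit product, which decays exponentially if every base classifier beats random guessing by a fixed amount. We give a shorter proof. Each boosting round divides the weight of an example by one of two numbers, and the corresponding factor of the product is a weighted geometric mean of these numbers. The product can therefore be read off from the update rule, without bounding an exponential loss or multiplying out normalization constants. The proof gives the whole theorem, with the rate $e^{-2\delta^2T}$ in place of $e^{-\delta^2T}$.

## 1 Introduction

Let $\mathcal L=\{(x_1,g_1),\dots,(x_N,g_N)\}$ be a learning set with measurements $x_i\in X$ and groups $g_i\in G$, where $2\le |G|<\infty$. Boosting trains base classifiers $h_t:X\to G$ on successive reweightings of $\mathcal L$ and lets them vote. We write $I$ for the indicator function.

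AdaBoost.M1 [6] needs weighted error rates below $1/2$. The variant AdaBoost.M1W (Fig. 1) of Eibl and Pfeiffer [4] accepts error rates below $1-1/|G|$. This condition is too weak to force the training error to zero [8]. The main theorem of [4] bounds instead the proportion of examples whose true group receives less than the share $1/|G|$ of the vote.

The proof in [4] follows the usual analysis of AdaBoost [13, 14, 15]. It bounds the error by an exponential loss, expresses this loss through the normalization constants $Z_t$, and then substitutes the voting weights and simplifies. The same scheme is used for the later algorithm BoostMA [5]. It also underlies the margin bound of Rätsch and Warmuth [12], which together with Pinsker's inequality is the shortest earlier route to the result that we know. A recent information-theoretic account of boosting [1] works with the exponential loss as well.

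In this paper we replace these three steps by one comparison of weights. Several of the ideas involved are known.

- For two groups, the update of AdaBoost can be written as a division by $2\epsilon_t$ or $2(1-\epsilon_t)$ [10, 11]. Nock and Nielsen [10] use an update of this form to derive margin bounds.
- The update resets the accuracy of the latest base classifier to a prescribed value [7, 12].
- The standard intuition for AdaBoost is that badly classified examples become heavy and so must be few [13].
- The closest model for our argument is the likelihood ratio, or encoding, proof of Chernoff's bound in Mulzer [9, Sect. 3.4], credited there to discussions with Devroye, Lugosi and Morin. See also Chen [2].

Our contribution is to carry the last argument over to AdaBoost.M1W. The algorithm itself computes the required change of measure, so no independence is needed.

---

**Input:** the learning set $\mathcal L$ and a number of rounds $T\ge1$.

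**Initialization:** $D_1(i)=1/N$.

**For** $t=1,\dots,T$:

- Obtain a base classifier $h_t$, with error rate $\epsilon_t=\sum_i D_t(i)I(h_t(x_i)\ne g_i)$.
- Give it the voting weight
$$\alpha_t=\ln\frac{(|G|-1)(1-\epsilon_t)}{\epsilon_t}\ .$$
- Put $D_{t+1}(i)=D_t(i)e^{-\alpha_tI(h_t(x_i)=g_i)}/Z_t$, where $Z_t$ makes these numbers sum to 1.

**Output:** $H(x)=\arg\max_{g}f(x,g)$, where $f(x,g)=\sum_t\alpha_tI(h_t(x)=g)$.

---

**Fig. 1.** The algorithm AdaBoost.M1W of [4].

## 2 Informal Derivation of the Bound

This section explains where the bound comes from. Throughout the paper we abbreviate

$$c=\frac1{|G|}\ ,\qquad r_t=1-\epsilon_t\ ,\qquad y_t(i)=I(h_t(x_i)=g_i)\ .$$

Before the update in round $t$, the correctly classified examples have total weight $r_t$ and the others have $1-r_t$. Afterwards the totals are $c$ and $1-c$. So a weight is divided by $r_t/c$ after a correct classification and by $(1-r_t)/(1-c)$ after a wrong one.

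Now imagine an example which, like a random guess, is correct to the extent $c$ in every round. Its weight would be divided by the geometric mean

$$\left(\frac{r_t}{c}\right)^{c}\left(\frac{1-r_t}{1-c}\right)^{1-c}.$$

If $B$ is the product of these means, the imaginary example ends with weight $1/(NB)$. A real example with a smaller share of the vote ends heavier. Since the real weights sum to 1, there are fewer than $NB$ such examples. The number $B$ is exactly the bound of [4].

## 3 Theoretical Analysis of AdaBoost.M1W

We assume $\epsilon_t>0$, as is necessary for $\alpha_t$ to be defined. All weights $D_t(i)$ are then positive. Under the hypothesis of the theorem all $\alpha_t$ are positive too.

**Definition 1** ([4])**.** *Example $i$ is a guessing error if $f(x_i,g_i)/\sum_t\alpha_t<1/|G|$, that is, if*

$$\sum_t\alpha_t\,y_t(i)<\sum_t\alpha_t\,c\ . \tag{1}$$

*The number of guessing errors divided by $N$ is called $guesserr$.*

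The displayed definition in [4] omits the factor $1/N$. This is a misprint: the text there defines $guesserr$ as a proportion, and the proof uses it as one. The bound would fail for the plain count. For $|G|=2$, $N=4$, $T=1$ and one misclassified example, the count is 1 and the product below is $\sqrt3/2$.

**Theorem 1.** *Let $\delta\in(0,1-1/|G|)$ and suppose that $\epsilon_t\le1-1/|G|-\delta$ in every round of AdaBoost.M1W. Then*

$$guesserr<\prod_{t=1}^T\frac{\epsilon_t^{\,1-1/|G|}\,(1-\epsilon_t)^{1/|G|}}{(1-1/|G|)^{1-1/|G|}\,(1/|G|)^{1/|G|}}\le e^{-2\delta^2T}\le e^{-\delta^2T}\ .$$

*Proof.* Put

$$q_t(y):=\left(\frac{r_t}{c}\right)^{y}\left(\frac{1-r_t}{1-c}\right)^{1-y}=q_t(0)\,e^{\alpha_ty}\ , \tag{2}$$

where the equality is the definition of $\alpha_t$. The product in the theorem is $B:=\prod_tq_t(c)$.

(i) The numbers $D_t(i)/q_t(y_t(i))$ sum to $c$ over the examples that $h_t$ classifies correctly and to $1-c$ over the others. By (2) they are proportional to $D_{t+1}(i)$, so they equal $D_{t+1}(i)$. For a guessing error $i$, (1) and (2) therefore give

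$$\frac1N=D_{T+1}(i)\prod_tq_t(y_t(i))<D_{T+1}(i)\prod_tq_t(c)=D_{T+1}(i)\,B\ . \tag{3}$$

Summing over the guessing errors, whose total weight is at most 1, gives $guesserr<B$. If there are none, this holds because $B>0$.

(ii) The derivative of $c\ln s+(1-c)\ln(1-s)$ is $-(s-c)/(s(1-s))$. Since $s(1-s)\le1/4$ and $r_t\ge c+\delta$,

$$\ln q_t(c)=-\int_c^{r_t}\frac{s-c}{s(1-s)}\,ds\le-\int_c^{c+\delta}4(s-c)\,ds=-2\delta^2\ . \tag{4}$$

Hence $B\le e^{-2\delta^2T}$. □

The two generalizations proposed in [4] follow in the same way. First, $c$ may be any number in $(0,1)$. If one sets

$$\alpha_t=\ln\frac{(1-c)\,r_t}{c\,(1-r_t)}$$

and assumes $c+\delta\le r_t<1$, the unchanged proof shows that the proportion of examples satisfying (1) is less than $B\le e^{-2\delta^2T}$.

Second, the base classifiers may be confidence-rated, a case treated in [5]. Let $y_t(i)=h_t(x_i,g_i)\in[0,1]$ replace the indicator in the update, put $r_t=\sum_iD_t(i)y_t(i)$, and keep the preceding choice of $\alpha_t$ and assumption on $r_t$. The function $1/q_t$ is convex, so

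$$\sum_i\frac{D_t(i)}{q_t(y_t(i))}\le\frac{r_t}{q_t(1)}+\frac{1-r_t}{q_t(0)}=c+(1-c)=1\ .$$

Normalizing can thus only increase the summands, which gives $D_{t+1}(i)\ge D_t(i)/q_t(y_t(i))$. The first equality in (3) becomes $\le$, and the rest of the proof stands.

## 4 Comparison with Earlier Proofs

Table 1 lists the steps of the original proof, of the route through [12], and of our proof. To apply [12], one treats $2y_t(i)-1$ as the margin of a two-group base classifier and takes $2c-1$ as the target margin. We count the proof of that margin bound as part of the route, since it contains the main work.

**Table 1.** The steps of the three proofs.

| Task | Eibl and Pfeiffer [4] | Margin bound [12] with Pinsker's inequality | Section 3 |
|---|---|---|---|
| Treat one round | compute $Z_t$ | compute or bound $Z_t$ | $c+(1-c)=1$ |
| Count the errors | bound the indicator by an exponential loss | same | sum (3) over the errors |
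| Evaluate the loss | unravel the update to identify $\prod_tZ_t$ | same | no loss is introduced; the update telescopes in (3) |
| Reach the explicit product | substitute $\alpha_t$ into $e^{c\alpha_t}Z_t$ and simplify | same | not needed; the factor is $q_t(c)$ |
| Obtain the rate | two binomial series and $1+x\le e^x$ | Pinsker's inequality | (4) |

Part (ii) is the textbook proof of Pinsker's inequality for two points [3], written as one integral. The factor 2 in the exponent is thus also available through [12], and we do not claim it as new. Formula (4) covers all $\epsilon_t\le1-c-\delta$ at once, whereas the corresponding step of [4] is written out only for the case of equality.

The saving over both earlier routes lies in part (i). They first reach the bound $\prod_te^{c\alpha_t}Z_t$ and must then show that it is the stated product, which takes a five-line calculation in [4]. The underlying quantity is the same, since $e^{c\alpha_t}Z_t=q_t(c)$, but our proof never needs this identity. The single function $q_t$ gives the update at $y=0$ and $y=1$, and it gives the bound at $y=c$.

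It is also instructive to compare the proof with proofs of a special case. Index the learning set by $\{1,\dots,m\}^T$, fix an integer $a$ with $c<a/m<1$, and let $h_t$ be correct exactly when coordinate $t$ is at most $a$. Then $D_t$ depends only on the first $t-1$ coordinates, so $r_t=a/m$ and all $\alpha_t$ agree. The guessing error is now the probability that a binomial variable with parameters $T$ and $a/m$ falls below $cT$, and $B$ is Chernoff's bound for this probability. Every proof of Theorem 1 therefore proves that bound. Part (i) needs only one observation beyond the encoding proof of this special case [9], namely that the tilted weights are those of the algorithm.

## 5 Conclusion

We proved the guessing error theorem of [4] in full, including the strict inequality and the product over the individual error rates. The guessing errors are exactly the examples whose final weight exceeds $1/(NB)$, so there are fewer than $NB$ of them. One integral then bounds $B$. Other thresholds require no change to the proof, and confidence-rated base classifiers require one additional use of convexity.

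## References

1. A. Balsubramani, 2026. The concentration game: Bayesian updating, regret, and information. arXiv:2608.18061.
2. X. Chen, 2013. A likelihood ratio approach for probabilistic inequalities. arXiv:1308.4123.
3. T.M. Cover, J.A. Thomas, 2006. Elements of Information Theory, 2nd edition. Wiley.
4. G. Eibl, K.P. Pfeiffer, 2002. How to make AdaBoost.M1 work for weak base classifiers by changing only one line of the code. Proceedings of the Thirteenth European Conference on Machine Learning, 72-83.
5. G. Eibl, K.P. Pfeiffer, 2005. Multiclass boosting for weak classifiers. Journal of Machine Learning Research 6, 189-210.
6. Y. Freund, R.E. Schapire, 1997. A decision-theoretic generalization of on-line learning and an application to boosting. Journal of Computer and System Sciences 55 (1), 119-139.
7. J. Kivinen, M.K. Warmuth, 1999. Boosting as entropy projection. Proceedings of the Twelfth Annual Conference on Computational Learning Theory, 134-144.
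8. I. Mukherjee, R.E. Schapire, 2013. A theory of multiclass boosting. Journal of Machine Learning Research 14, 437-497.
9. W. Mulzer, 2018. Five proofs of Chernoff's bound with applications. arXiv:1801.03365.
10. R. Nock, F. Nielsen, 2007. A Real generalization of discrete AdaBoost. Artificial Intelligence 171, 25-41.
11. N.C. Oza, S. Russell, 2001. Online bagging and boosting. Proceedings of the Eighth International Workshop on Artificial Intelligence and Statistics.
12. G. Rätsch, M.K. Warmuth, 2005. Efficient margin maximizing with boosting. Journal of Machine Learning Research 6, 2131-2152.
13. R.E. Schapire, Y. Freund, 2012. Boosting: Foundations and Algorithms. MIT Press.
14. R.E. Schapire, Y. Freund, P. Bartlett, W.S. Lee, 1998. Boosting the margin: a new explanation for the effectiveness of voting methods. The Annals of Statistics 26 (5), 1651-1686.
15. R.E. Schapire, Y. Singer, 1999. Improved boosting algorithms using confidence-rated predictions. Machine Learning 37, 297-336.
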